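# A tight hierarchy for the exponential decay principle in probabilistic trust models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Computational trust; Hidden Markov Models; Decay principle; Monotone update rules; Lower bounds

## Abstract

ElSalamouny, Krukow and Sassone computed the error of the Beta trust model with exponential decay when principals behave as Hidden Markov Models. We determine how far this error can be reduced by keeping a fixed number $k$ of trust scores. Each score starts at its least value and is updated separately by a deterministic, time-invariant, monotone rule, and the scores are combined by a monotone function. For the best such scheme, the worst-case error over ergodic models of stability at least $1-\varepsilon$ is

$$\Theta_k\Big(\varepsilon^{\frac{k}{k+1}}\,\big(\log\tfrac1\varepsilon\big)^{\frac{2(k-1)}{k+1}}\Big)\qquad(\varepsilon\to0).$$

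The upper bound is attained by $k$ ordinary decay factors, tuned to $\varepsilon$ and combined by medians. The lower bound allows nonlinear and discontinuous rules of unlimited precision, and uses only principals with at most two states.

## 1. Introduction

An experience-based trust system records the successes and failures of a principal, and turns the record into an estimate of the probability that the next interaction will succeed. The Beta model [13] does so by counting. To follow principals whose behaviour changes, it is usually given a *decay factor* $r$, by which old counts are multiplied after each observation [3,13].

ElSalamouny, Krukow and Sassone [4] asked whether and when exponential decay is an optimal technique. They represented the principal by a Hidden Markov Model (HMM) and derived an exact formula for the asymptotic squared error. They also illustrated how strongly the error depends on $r$ and on the *stability* of the principal, which is the probability $1-\varepsilon$ that its state does not change at a given step. Their formula compares one decay factor with another. It does not say what a designer could gain by changing the update rule, or by keeping more than one number per principal.

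Both changes have been proposed. Jonker and Treur [12] study general trust update functions, and Sun et al. [18] adapt the forgetting factor to counter principals who alternate between good and bad behaviour. PeerTrust [20] compares estimates from a long and a short time window. Fast and slow estimators are also combined in adaptive filtering [1] and in probability tracking [16].

The two extremes are understood. With one decay factor, balancing noise against lag gives an error of order $\sqrt\varepsilon$, as is familiar for constant-gain algorithms [2]. With unrestricted memory, a change of behaviour need only cost a logarithmic amount; see Willems [19] for logarithmic loss, and Gafni, Iyengar and Zeevi [6] for nearly matching upper and lower bounds under squared loss. Similar guarantees, up to logarithmic factors, are available from logarithmically many restarted estimators [8]. To our knowledge, no earlier result determines the error achievable with two, three, or any larger fixed number of decay factors, or of general monotone scores.

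**Original contribution of the paper.** We determine this error up to constant factors for every fixed $k$, for schemes that update $k$ scores separately by fixed monotone rules and combine them monotonically (Definition 2 and Theorem 1). With $L=\ln(1/\varepsilon)$, the optimal worst-case errors for $k=1,2,3,\dots$ are of order

$$\varepsilon^{1/2},\qquad \varepsilon^{2/3}L^{2/3},\qquad \varepsilon^{3/4}L,\qquad\dots$$

Each additional decay factor therefore gains a power of $\varepsilon$. By contrast, replacing decay with any other monotone update rule gains at most a constant factor.

The scheme attaining the bound is a monotone variant of Lepski's method [15] and of the rule of intersecting confidence intervals [7]. The main work is the lower bound. We exhibit $k+1$ levels of accuracy that a better scheme would have to serve, and show that for some principal they would require $k+1$ different scores. The argument is related in spirit to the finite-memory bounds of Hellman and Cover [10] and of Leighton and Rivest [14]. Those bounds count states, whereas a score here has a continuum of states. We use its order structure instead, through Siegmund duality [17], Harris's inequality [9], and the classical device of putting a one-dimensional process on its natural scale.

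**Structure of the paper.** Sections 2 and 3 define the principals and the schemes, and state the theorem. Section 4 proves the upper bound. Sections 5 and 6 show that an accurate score must respond slowly, and Section 7 derives the lower bound.

## 2. Hidden Markov Models and system stability

We use the setting of [4]. The outcomes are failure $\mathsf f$ and success $\mathsf s$, identified with $0$ and $1$. An HMM $\lambda$ consists of a finite Markov chain with transition matrix $A$, together with a success probability $\theta_x$ for each state $x$. Given the states, the outcomes are independent. The chain is ergodic and is run from its stationary distribution $\pi$.

**Definition 1** (*Stable principals*). The stability of $\lambda$ is $\sum_x\pi_xA_{xx}$. We write $\mathcal H_\varepsilon$ for the class of ergodic HMMs, with any finite number of states, whose stability is at least $1-\varepsilon$.

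It is convenient to extend the stationary process into the infinite past and to **number time backwards**. Thus $\nu_0$ and $o_0$ are the latest state and outcome, $\nu_1$ and $o_1$ are the previous ones, and so on. The history of length $\ell$ is $h_\ell=o_{\ell-1}\cdots o_0$.

The real predictive probability is $\sigma=\sum_yA_{\nu_0y}\theta_y$. For an estimator $T$ mapping histories to $[0,1]$, let

$$\mathit{Error}(\lambda,T)=\lim_{\ell\to\infty}\mathbf E\big[(T(h_\ell)-\sigma)^2\big],\qquad 
\mathit{Loss}(\lambda,T)=\lim_{\ell\to\infty}\mathbf E\big[(T(h_\ell)-\theta_{\nu_0})^2\big].$$

The first quantity is the error studied in [4], and the second is an auxiliary one. Both limits exist for the schemes defined below. Since $|\sigma-\theta_{\nu_0}|\le1-A_{\nu_0\nu_0}$, we have $\mathbf E(\sigma-\theta_{\nu_0})^2\le\varepsilon$ on $\mathcal H_\varepsilon$. Hence

$$\mathit{Error}\le2\,\mathit{Loss}+2\varepsilon,\qquad \mathit{Loss}\le2\,\mathit{Error}+2\varepsilon. \tag{1}$$

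We write $P_p$ for the law of independent outcomes with success probability $p$. This is a one-state HMM, and it belongs to every $\mathcal H_\varepsilon$.

## 3. Monotone trust schemes

We require that neither a better outcome nor a better previous standing should ever leave a principal worse off.

**Definition 2** (*Scores and schemes*). A *score* is given by a map $U:[0,1]\times\{\mathsf f,\mathsf s\}\to[0,1]$ that is nondecreasing in each argument. Its value $X(h)$ is obtained by starting at $0$ and applying $x\mapsto U(x,o)$ for each outcome $o$ of $h$, oldest first.

A *$k$-score scheme* consists of $k$ scores and a function $g:[0,1]^k\to[0,1]$ that is nondecreasing in each argument. Its estimate is $T(h)=g(X^1(h),\dots,X^k(h))$.

No continuity is assumed. Starting at $0$ is no restriction for schemes whose asymptotic error is independent of the initial values.

Write $X_\ell=X(h_\ell)$ and $T_\ell=T(h_\ell)$. Since $U(0,o_\ell)\ge0$, monotonicity gives $X_{\ell+1}\ge X_\ell$. So $T_\ell$ increases to a limit $T_\infty$, and the limits in Section 2 are obtained by putting $T_\infty$ in place of $T(h_\ell)$.

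**Example 1.** Exponential decay with factor $r=1-\alpha$ is the score $U(x,o)=(1-\alpha)x+\alpha o$. The Beta estimate of [4] equals $(X_\ell+\alpha)/(1+2\alpha-r^\ell)$. Its asymptotic error is therefore that of the one-score scheme with $g(x)=(x+\alpha)/(1+2\alpha)$. Other scores include saturating counters, rules that lose trust faster than they gain it, and monotone rules whose step size depends on the current score. □

From now on,

$$L=\ln(1/\varepsilon),\qquad v=v_k(\varepsilon)=\varepsilon^{k/(k+1)}L^{2(k-1)/(k+1)}.$$

**Theorem 1** (*Hierarchy*). *For every $k\ge1$ there are $c_k,C_k,\varepsilon_k>0$ such that the following hold for $0<\varepsilon\le\varepsilon_k$.*

1. *Some $k$-score scheme $T$, all of whose scores are exponential decays, satisfies $\mathit{Error}(\lambda,T)\le C_kv_k(\varepsilon)$ for all $\lambda\in\mathcal H_\varepsilon$.*
2. *For every $k$-score scheme $T$, there is $\lambda\in\mathcal H_\varepsilon$ with at most two states such that $\mathit{Error}(\lambda,T)\ge c_kv_k(\varepsilon)$.*

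In both parts the scheme may depend on $\varepsilon$. Both proofs use the rates

$$\alpha_j=(\varepsilon/v)^jL^{2(j-1)}=\varepsilon^{j/(k+1)+o(1)}\qquad(1\le j\le k), \tag{2}$$

which satisfy

$$\frac{\varepsilon}{\alpha_1}=v,\qquad \varepsilon L^2\frac{\alpha_j}{\alpha_{j+1}}=v\quad(j<k),\qquad \alpha_k=v. \tag{3}$$

## 4. Estimation error with several decay factors

For the moment, let $\varepsilon\le1/e$ and let $1>\alpha_1\ge\dots\ge\alpha_k\ge\varepsilon$ be arbitrary. Let $D_j$ be the decay score with factor $1-\alpha_j$, and put $w_j=\sqrt{\alpha_jL}$. Define

$$N_k=D_k,\qquad N_j=\operatorname{median}(D_j-w_j,\;N_{j+1},\;D_j+w_j)\quad(j<k).$$

The *nested median* scheme outputs $N_1$. It starts from the slowest estimate, and lets each faster estimate move it just far enough to enter its own confidence interval. The median is monotone, and $N_j$ lies between $N_{j+1}$ and $D_j$. So this is a $k$-score scheme.

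**Proposition 1.** *For every $\lambda\in\mathcal H_\varepsilon$, the nested median satisfies*

$$\mathit{Loss}\le\frac{\alpha_k}2+\frac{2\varepsilon}{\alpha_1}+18\,\varepsilon L^2\Big(1+\sum_{j<k}\frac{\alpha_j}{\alpha_{j+1}}\Big)+2k\varepsilon^2 .$$

**Proof.** We work with the limits $D_j=\sum_{n\ge0}\alpha_j(1-\alpha_j)^no_n$, and write $\theta=\theta_{\nu_0}$. Let $\bar D_j$ be the conditional mean of $D_j$ given all the states, and let $Z_j=D_j-\bar D_j$. The squared weights in $D_j$ sum to at most $\alpha_j$. Hence $\mathbf EZ_k^2\le\alpha_k/4$, and Hoeffding's inequality [11] gives

$$P(|Z_j|>w_j)\le2e^{-2w_j^2/\alpha_j}=2\varepsilon^2 .$$

Let $\tau\le\infty$ be the least $n$ with $\nu_n\ne\nu_0$. For finite $n$ we have $P(\tau=n)\le P(\nu_{n-1}\neq\nu_n)\le\varepsilon$. Also $|\bar D_j-\theta|\le e^{-\alpha_j\tau}$.

Suppose that $|Z_j|\le w_j$ for all $j<k$. For such $j$, the value $N_j$ is the projection of $N_{j+1}$ onto an interval of length $2w_j$ that contains $\bar D_j$. Therefore

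$$|N_j-\theta|\le2w_j+e^{-\alpha_j\tau},\qquad |N_j-\theta|\le\max\{|N_{j+1}-\theta|,\,e^{-\alpha_j\tau}\}.$$

As $e^{-\alpha_j\tau}$ is nondecreasing in $j$, it follows that $|N_1-\theta|\le|Z_k|+H(\tau)$, where

$$H(n)=\min\Big\{e^{-\alpha_kn},\ \min_{j<k}\,(2w_j+e^{-\alpha_jn})\Big\},\qquad H(\infty)=0 .$$

Consequently $\mathit{Loss}\le\alpha_k/2+2\varepsilon\sum_{n\ge1}H(n)^2+2k\varepsilon^2$. We split the sum at the points $L/\alpha_j$.

- For $n\le L/\alpha_1$ we use $H(n)\le2w_1+e^{-\alpha_1n}$. These terms contribute at most $8L^2+1/\alpha_1$.
- For $L/\alpha_j<n\le L/\alpha_{j+1}$ we have $H(n)\le2w_j+\varepsilon\le3w_j$. These terms contribute at most $9L^2\alpha_j/\alpha_{j+1}$.
- The terms with $n>L/\alpha_k$ contribute at most $\varepsilon^2(1+1/(2\alpha_k))\le1\le L^2$.

Adding these bounds proves the claim. □

**Proof of Theorem 1(1).** For small $\varepsilon$, the rates (2) are admissible and $\varepsilon L^2\le v$. Apply Proposition 1, then (3) and (1). □

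**Remark 1.** Taking $\alpha_j=2^{-j}$ and $k=\lfloor\log_2(1/\varepsilon)\rfloor$ in Proposition 1 gives error $O(\varepsilon L^3)$. This also shows that Theorem 1(2) fails if $g$ need not be monotone. The single decay score with $r=1/3$ encodes the positions of all successes in its ternary digits, so every nested median is a function of that one score.

## 5. Accuracy and responsiveness of a monotone score

In this section and the next we fix one score $U$. We show that if it can tell $p$ from $p+\delta$, then a principal with success probability $p+\Delta$ needs time of order at least $1/(\delta\Delta)$ to drive it across the corresponding range. We use the absolute constants

$$\kappa=216,\qquad\omega=\frac1{200\kappa}.$$

### Running a score backwards

An *up-set* is a subset $S\subseteq[0,1]$ that is closed upwards. Up-sets are totally ordered by inclusion. For an outcome $o$, let $S^o=\{x:U(x,o)\in S\}$. This is again an up-set, it is monotone in $S$, and $S^{\mathsf f}\subseteq S^{\mathsf s}$.

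The *backward chain* from $S$ is defined by $S_0=S$ and $S_{n+1}=(S_n)^{o_n}$; it is the dual process of [17]. We have $X_\ell\in S$ if and only if $0\in S_\ell$, that is, if and only if $S_\ell=[0,1]$. Let $\langle S\rangle$ be the event that this holds for some $\ell$, and hence for all larger $\ell$. Put

$$G_p(S)=P_p\langle S\rangle .$$

This is nondecreasing in both $p$ and $S$. It satisfies $G_p(\emptyset)=0$, $G_p([0,1])=1$, and

$$G_p(S)=p\,G_p(S^{\mathsf s})+(1-p)\,G_p(S^{\mathsf f}). \tag{4}$$

We shall often use the fact that $G_p(S)<G_p(S')$ implies $S\subset S'$.

However irregular $U$ may be, the backward chain is well behaved in the coordinate $G_p$.

**Lemma 1** (*Natural scale*). *Let $p\in[1/2,2/3]$. There is a $3$-Lipschitz function $a:[0,1]\to[0,1]$ with $a(0)=a(1)=0$ such that*

$$m^+=m+(1-p)\,a(m),\qquad m^-=m-p\,a(m)$$

*define nondecreasing maps of $[0,1]$ into itself, and $G_p(S^{\mathsf s})=G_p(S)^+$ and $G_p(S^{\mathsf f})=G_p(S)^-$ for every up-set $S$.*

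**Proof.** For $S\subseteq S'$, Eq. (4) gives

$$G_p(S')-G_p(S)=p\big[G_p(S'^{\,\mathsf s})-G_p(S^{\mathsf s})\big]+(1-p)\big[G_p(S'^{\,\mathsf f})-G_p(S^{\mathsf f})\big],$$

and both brackets are nonnegative. So $m^+=G_p(S^{\mathsf s})$ and $m^-=G_p(S^{\mathsf f})$ are well-defined, nondecreasing, Lipschitz functions of $m=G_p(S)$. Both fix $0$ and $1$.

Extend them by continuity to the closure of the range of $G_p$, and linearly across the gaps. This preserves monotonicity, the inequality $m^-\le m^+$, and the identity $m=pm^++(1-p)m^-$. Set $a(m)=m^+-m^-$. Since $m^+$ and $m^-$ are nondecreasing, the difference quotients of $a$ lie in $[-1/(1-p),1/p]\subseteq[-3,3]$. □

Monotonicity also gives

$$m^+-x\le a(x)\quad(m\le x\le m^+),\qquad x-m^-\le a(x)\quad(m^-\le x\le m), \tag{5}$$

because $m^+\le x^+$ in the first case and $x^-\le m^-$ in the second.

For functions $u$ of a real variable and $V$ of an up-set, write

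$$\begin{aligned}\mathit{Drift}_\theta u(m)&=\theta u(m^+)+(1-\theta)u(m^-)-u(m),\\ 
\mathit{Drift}_\theta V(S)&=\theta V(S^{\mathsf s})+(1-\theta)V(S^{\mathsf f})-V(S).\end{aligned}$$

Given a *base point* $m_0$ with $a(m_0)>0$, let $\beta$ be the first zero of $a$ above $m_0$, and define

$$Y(m)=\int_{m_0}^m\frac{dx}{a(x)} .$$

Since $a(x)\le3(\beta-x)$, the map $Y$ is an increasing bijection from $[m_0,\beta)$ onto $[0,\infty)$. Informally, it measures distance in steps. Note that $m\le\beta$ implies $m^+\le\beta^+=\beta$.

**Lemma 2** (*Drift*). *Let $\theta=p+\Delta$, where $0<\Delta\le1/\kappa$. Let $c\ge0$, and let $\psi\ge0$ be bounded and measurable, with compact support in $[m_0,\beta)$. Define $u$ on $[0,\beta]$ by $u(0)=0$, by $u'=c$ on $[0,m_0]$, and by*

$$u'(m)=e^{-\kappa\Delta Y(m)}\Big(c+\int_{m_0}^m\psi\Big)\qquad(m_0\le m<\beta).$$

*Then*

$$\mathit{Drift}_\theta u(m)\le\int_{m^-}^{m^+}a(x)\psi(x)\,dx$$

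*for all $m\in[m_0,\beta]$. If $c=0$, this holds for all $m\in[0,\beta]$.*

**Proof.** The function $u'$ is nonnegative and absolutely continuous. We have $u''=0$ below $m_0$, and $u''\le\psi-\kappa\Delta u'/a$ almost everywhere above it. We may assume $a(m)>0$. Taylor's formula gives

$$\mathit{Drift}_\theta u(m)=\Delta\,a(m)u'(m)+\int_{m^-}^{m^+}\chi(x)u''(x)\,dx, \tag{6}$$

where $\chi(x)=\theta(m^+-x)$ for $x\ge m$ and $\chi(x)=(1-\theta)(x-m^-)$ for $x<m$. By (5), $0\le\chi\le a$. If $m<m_0$ and $c=0$, the first term of (6) vanishes and we are done.

Now let $m_0\le m<\beta$, and put $J=[m,m+a(m)/6]$. As $m^+-m\ge a(m)/3$, we have $J\subset[m,m^+)$. For $x\in J$,

$$\chi(x)\ge\frac{a(m)}{12},\qquad\frac{a(m)}2\le a(x)\le\frac{3a(m)}2,\qquad Y(x)-Y(m)\le\frac13 .$$

The last inequality gives $u'(x)\ge u'(m)/2$. Hence

$$\int_J\chi\,\frac{\kappa\Delta u'}{a}\ \ge\ \frac{a(m)}6\cdot\frac1{18}\cdot\frac{\kappa\Delta u'(m)}2=\Delta\,a(m)u'(m).$$

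So the negative term in the bound for $u''$ cancels the first term of (6). What remains is at most $\int\chi\psi\le\int a\psi$. □

**Definition 3** (*Separation*). For $p<q$ and $\Lambda\ge1$, an up-set $S$ *separates $p$ from $q$ with strength $\Lambda$* if

$$G_p(S)\le e^{-\Lambda}/16\qquad\text{and}\qquad G_q(S)\ge1/2 .$$

**Lemma 3** (*Separation forces length*). *Let $p\in[1/2,2/3]$ and $q=p+\delta$, where $0<\delta\le1/\kappa$. Suppose that $S$ separates $p$ from $q$ with strength $\Lambda$. Let $S_{\rm lo}$ satisfy $G_q(S_{\rm lo})\le1/4$, and take $m_0=G_p(S_{\rm lo})$ as base point. If $a>0$ on $[m_0,1/2)$, then*

$$Y(1/4)\ge\frac{\Lambda}{\kappa\delta}.$$

**Proof.** We have $S_{\rm lo}\subset S$, so $m_0\le G_p(S)\le1/4$. Take $u$ from Lemma 2 with $\Delta=\delta$, $c=1$ and $\psi=0$. Then $0\le u(m)\le m$ and $u(1/4)\ge\frac14e^{-\kappa\delta Y(1/4)}$.

Run the backward chain from $S$ under $P_q$, and put $M_n=G_p(S_n)$. Let $\tau$ be the first time that $M_n$ leaves $[m_0,1/4]$. It is almost surely finite, because $a$ is bounded away from zero on that interval. By Lemma 2, $u(M_{n\wedge\tau})$ is a nonnegative supermartingale. Therefore

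$$P_q(M_\tau>1/4)\le\frac{u(M_0)}{u(1/4)}\le\tfrac14e^{\kappa\delta Y(1/4)-\Lambda}.$$

If instead $M_\tau<m_0$, then $S_\tau\subset S_{\rm lo}$, and so $G_q(S_\tau)\le1/4$. By (4), $G_q(S_n)$ is a bounded martingale under $P_q$. Thus

$$\tfrac12\le G_q(S)=\mathbf E\,G_q(S_\tau)\le\tfrac14+\tfrac14e^{\kappa\delta Y(1/4)-\Lambda},$$

which is the claim. □

### Barriers

We now convert length into time.

**Definition 4** (*Barrier*). A *$\theta$-barrier of height $R$ between $S_{\rm lo}$ and $S_{\rm hi}$* is a nondecreasing function $V$ from up-sets to $[0,R]$ such that $V(S_{\rm lo})=0$, $V(S_{\rm hi})=R$, and $\mathit{Drift}_\theta V\le1$ everywhere.

Under $P_\theta$, a barrier grows by at most $1$ per step in expectation, so its height measures the time needed to cross it. Successive barriers add up, at the cost of a factor of two.

**Lemma 4** (*Stacking*). *Let $\theta\ge1/2$. Let $V_1,\dots,V_n$ be nondecreasing functions of an up-set with $0\le V_i\le R_i$, $R_i>2$ and $\mathit{Drift}_\theta V_i\le1$. Suppose that $V_{i+1}(S)>0$ always implies $V_i(S)=R_i$. Then $\mathit{Drift}_\theta\big(\frac12\sum_iV_i\big)\le1$.*

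**Proof.** Fix $S$. Every term with $V_i(S)=R_i$ has nonpositive drift at $S$. If there are other terms, let $i$ be the least index with $V_i(S)<R_i$. Then $V_j(S)=0$ for all $j>i$. If $i<n$, the drift bound gives $V_{i+1}(S^{\mathsf s})\le1/\theta<R_{i+1}$. So every $V_j$ with $j\ge i+2$ vanishes at $S^{\mathsf s}$, and hence also at $S^{\mathsf f}$. Only $V_i$ and $V_{i+1}$ can have positive drift at $S$. □

**Proposition 2** (*Speed limit*). *Let $1/2\le p<q\le\theta\le1/2+2\omega$, and suppose that some up-set separates $p$ from $q$ with strength $\Lambda$. If $G_q(S_{\rm lo})\le1/4$ and $G_p(S_{\rm hi})\ge1/2$, then there is a $\theta$-barrier between $S_{\rm lo}$ and $S_{\rm hi}$ of height at least*

$$\frac{\Lambda}{3840\,\kappa^2\,(q-p)(\theta-p)}\ >\ 2 .$$

**Proof.** Put $\delta=q-p$, $\Delta=\theta-p$ and $\mu=1/(\kappa\Delta)\ge100$. The displayed quantity is at least $\mu^2/3840>2$. We use the natural scale for $p$, and set $m_0=G_p(S_{\rm lo})\le 1/4$.

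Suppose first that $a(z)=0$ for some $z\in[m_0,1/2)$. Then $m\le z$ implies $m^+\le z$. So $R\cdot\mathbf 1[G_p(S)>z]$ is a barrier of any desired height $R$.

Otherwise $\beta\ge1/2$, and Lemma 3 applies. Cut $[m_0,1/2]$ into blocks by setting

$$m_i=\min\{Y^{-1}(i\mu),\,1/2\},\qquad d_i=m_i-m_{i-1}\qquad(i\ge1).$$

Let $n_0=\lfloor Y(1/4)/\mu\rfloor$. Then $m_{n_0}\le1/4$. By Lemma 3, $Y(1/4)/\mu\ge\Lambda\Delta/\delta\ge1$, and so

$$n_0\ge\max\{1,\ \Lambda\Delta/(2\delta)\}. \tag{7}$$

Whenever $d_{i+1}>0$, put $\rho_i=d_{i+1}/d_i$.

*Step 1: a barrier on two consecutive blocks.* Fix $i\ge 1$ with $d_{i+1}>0$, so that $Y(m_i)-Y(m_{i-1})=\mu$. Let

$$\Gamma=\{x\in[m_{i-1},m_i]:a(x)\le2d_i/\mu\},\qquad \psi=\frac{\mu}{4d_i}\cdot\frac{\mathbf 1_\Gamma}{a}.$$

The rest of the block contributes at most $\mu/2$ to $\int dx/a$. Hence $\int_\Gamma dx/a\ge\mu/2$, and $\int\psi\ge\mu^2/(8d_i)$.

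By (5), for any $m$, each point of $\Gamma\cap[m^-,m^+]$ lies within $2d_i/\mu$ of one of the endpoints $m^-,m^+$. This set therefore has length at most $4d_i/\mu$, which gives $\int_{m^-}^{m^+}a\psi\le1$.

Apply Lemma 2 with this $\psi$, with $c=0$, and with base point $m_{i-1}$. The resulting function $u$ vanishes on $[0,m_{i-1}]$ and has drift at most $1$. On $[m_i,m_{i+1})$ it satisfies $u'\ge e^{-2}\mu^2/(8d_i)$. Define

$$V_i(S)=u\big(\min\{G_p(S),m_{i+1}\}\big).$$

If $G_p(S)\ge m_{i+1}$, then $V_i$ is at its maximum and has nonpositive drift. Otherwise the truncation can only lower the drift. So $\mathit{Drift}_\theta V_i\le1$, and the maximum of $V_i$ is

$$R_i=u(m_{i+1})\ge\mu^2\rho_i/60 .$$

*Step 2: the blocks cannot keep shrinking.* Call $i$ *good* if $\rho_i\ge1/8$. We claim that the good ratios sum to more than $n_0/8$. If not, then $\rho_1+\dots+\rho_n\le n/4$ for every $n\ge n_0$ with $d_{n+1}>0$. The inequality of arithmetic and geometric means then gives $d_{n+1}\le d_14^{-n}$. Therefore

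$$\tfrac14\le\tfrac12-m_{n_0}=\sum_{n\ge n_0}d_{n+1}\le\frac{d_1}3\le\tfrac16,$$

which is a contradiction.

*Step 3: stacking.* Choose finitely many good indices of the same parity whose ratios sum to at least $n_0/16$. The corresponding functions $V_i$ increase on nonoverlapping intervals of the natural scale, and each has $R_i\ge\mu^2/480>2$. By Lemma 4, half their sum is a barrier between $S_{\rm lo}$ and $S_{\rm hi}$. Its height is at least $\mu^2n_0/1920$, and (7) completes the proof. □

## 6. On–off principals

The hard principals are those that are occasionally in service and otherwise always fail.

**Definition 5** (*On–off model*). Let $\varepsilon\le1/12$ and $4\varepsilon<\gamma\le1/2$. The HMM $\lambda(\theta,\gamma)$ has states *on* and *off*, with success probabilities $\theta$ and $0$. It moves from on to off with probability $\gamma$, and from off to on with probability $\varepsilon/2$.

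Its probability of changing state is $\varepsilon\pi_{\rm off}$, so it belongs to $\mathcal H_\varepsilon$. Moreover,

$$\pi_{\rm on}=\frac{\varepsilon/2}{\gamma+\varepsilon/2}\ge\frac{\varepsilon}{3\gamma}. \tag{8}$$

A stationary two-state chain is reversible, so $\nu_0,\nu_1,\dots$ has the same transition probabilities as the forward chain.

A barrier limits what can happen during one on-period. We must also rule out a score that climbs over many on-periods without falling back between them. This needs proof, since we have made no assumption on how quickly a score forgets.

**Lemma 5** (*Erasure*). *If $G_{1/2}(S)\le1/6$, then in $\lambda(\theta,\gamma)$ we have*

$$P\big(\langle S\rangle\mid\nu_0={\rm off}\big)\le4\varepsilon/\gamma .$$

**Proof.** We use the natural scale for $p=1/2$, in which $m^++m^-=2m$. Put $M_n=G_{1/2}(S_n)$. The event $\langle S\rangle$ requires $M_n=1$ for some $n$. We always have $M_{n+1}\le M_n^+$, and $M_{n+1}=M_n^-$ when $\nu_n={\rm off}$. If $(1/2)^+=1/2$, then $M_n$ never exceeds $1/2$. We may therefore assume $(1/2)^+>1/2$.

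*Step 1: a ladder.* The map $m\mapsto m^+$ is continuous and onto. Hence there are $y_0=1/2>y_1>y_2>\cdots$ with $y_{j+1}^+=y_j$. Choose $J$ to maximise $2^{-j}(y_j^+-y_j)$. Put

$$z_j=y_{J+j},\qquad d_j=z_j^+-z_j>0 .$$

The choice of $J$ gives $d_j\le2^jd_0$. It also gives

$$\tfrac12<y_0^+=z_0+\sum_{j\le J}(y_j^+-y_j)\le z_0+2d_0\le3z_0,$$

where we used $d_0=z_0-z_0^-\le z_0$. Thus $M_0\le z_0\le1/2$.

*Step 2: failures descend the ladder.* We have $z_j-z_{j+1}=d_{j+1}$ and $z_j-z_j^-=d_j$. For $m\in[z_{j+1},z_j]$, the inequality $m^+\ge z_j$ gives $z_j-m^-\ge2(z_j-m)$. Let $K_j$ be the least positive integer with $2^{K_j-1}d_j\ge d_{j+1}$. It follows that $K_j$ failures take every point at or below $z_j$ to a point at or below $z_{j+1}$.

The map $m\mapsto m^+$ is $2$-Lipschitz, so $d_j=z_j^+-z_{j+1}^+\le2d_{j+1}$. Hence $K_j\le2+\log_2(d_{j+1}/d_j)$, and

$$K_0+\dots+K_{j-1}\le2j+\log_2(d_j/d_0)\le3j. \tag{9}$$

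*Step 3: an embedded chain.* At a sequence of stopping times $n$ we assign a label $(j,\nu_n)$ such that $M_n\le z_j$, beginning with $(0,{\rm off})$. Put $b_j=(1-\varepsilon/2)^{K_j}$.

- From $(j,{\rm off})$, with probability $b_j$ the next $K_j$ states are all off, and we move to $(j+1,{\rm off})$. Otherwise we move to $(j,{\rm on})$ at the first on-state.
- From $(j,{\rm on})$ with $j\ge1$, we move in one step to $(j-1,{\rm on})$ with probability $1-\gamma$, and to $(j-1,{\rm off})$ with probability $\gamma$.

Until the label $(0,{\rm on})$ occurs, $M_n$ stays at or below $z_0$. So it suffices to bound the probability of reaching that label.

Define $e_0=1$ and $e_{j+1}=(b_j^{-1}-\gamma)e_j$. As $\gamma\le1/2$, we have $b_j^{-1}-\gamma\le(1-\gamma)b_j^{-2}$. Also $(1-\varepsilon/2)^{-6}\le1+4\varepsilon$. So (9) gives $e_j\le(1-\gamma+4\varepsilon)^j$. Set

$$\varphi(j,{\rm on})=\gamma\sum_{i\ge j}e_i,\qquad \varphi(j,{\rm off})=\sum_{i\ge j}(b_i^{-1}-1)e_i=\varphi(j,{\rm on})-e_j .$$

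The function $\varphi$ is finite and nonnegative. Substitution shows that both kinds of transition preserve its expectation. By optional stopping, the probability of reaching $(0,{\rm on})$ is at most

$$\frac{\varphi(0,{\rm off})}{\varphi(0,{\rm on})}=1-\frac1{\varphi(0,{\rm on})}\le1-\frac{\gamma-4\varepsilon}{\gamma}=\frac{4\varepsilon}\gamma .\qquad\square$$

**Lemma 6.** *Suppose that there is a $\theta$-barrier of height $R$ between $S$ and $S'$, and that $G_{1/2}(S')\le1/6$. Then in $\lambda(\theta,\gamma)$,*

$$P\big(\langle S\rangle\mid\nu_0={\rm on}\big)\le\frac1{\gamma R}+\frac{4\varepsilon}{\gamma}.$$

**Proof.** Let $V$ be the barrier, and let $\tau$ be the least $n$ with $\nu_n={\rm off}$. Given $\tau$, the outcomes $o_0,\dots,o_{\tau-1}$ are independent with success probability $\theta$. Hence $\mathbf E\,V(S_\tau)\le\mathbf E\,\tau=1/\gamma$. So $V(S_\tau)=R$ has probability at most $1/(\gamma R)$. If $V(S_\tau)<R$, then $S_\tau\subset S'$, and Lemma 5 applies from time $\tau$ by the Markov property. □

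## 7. Estimation error of arbitrary monotone schemes

### From a scheme to one of its scores

We use Harris's inequality [9,5]: if finitely many events are all increasing, or all decreasing, in a family of independent real random variables, then the probability of their intersection is at least the product of their probabilities.

It applies to events that are monotone in the outcomes under $P_\theta$. It also applies to such events under $\lambda(\theta,\gamma)$ conditioned on $\nu_0={\rm on}$. To see this, take independent uniform variables $\xi_n,\xi_n'$ on $[0,1]$. Let $\nu_{n+1}={\rm on}$ when $\xi_n$ exceeds a threshold, equal to $\gamma$ if $\nu_n={\rm on}$ and to $1-\varepsilon/2$ otherwise. Let $o_n=\mathsf s$ when $\nu_n={\rm on}$ and $\xi_n'>1-\theta$. Every outcome is then nondecreasing in these variables. The same construction shows that this law is stochastically dominated by $P_\theta$.

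**Lemma 7** (*Witness*). *Let $T$ be a $k$-score scheme, let $0<\delta\le\theta$, and let $\Lambda\ge1$. Let $P$ be either $P_\theta$ or the law of $\lambda(\theta,\gamma)$ given $\nu_0={\rm on}$. Suppose that*

$$P(T_\infty\le\theta-\delta/2)<2^{-k},\qquad P_{\theta-\delta}(T_\infty>\theta-\delta/2)\le(e^{-\Lambda}/16)^k .$$

*Then, for one of the $k$ scores, some up-set $W$ separates $\theta-\delta$ from $\theta$ with strength $\Lambda$ and satisfies $P\langle W\rangle\ge1/2$.*

**Proof.** Choose $\ell$ with $P(T_\ell\le\theta-\delta/2)<2^{-k}$. Let $y_i$ be a median of $X^i_\ell$ under $P$. By Harris's inequality, $X_\ell^i\le y_i$ holds for all $i$ with probability at least $2^{-k}$. On that event $T_\ell\le g(y_1,\dots,y_k)$. Hence $g(y_1,\dots,y_k)>\theta-\delta/2$.

Let $W_i=[y_i,1]$, and interpret $\langle W_i\rangle$ with respect to score $i$. If all these events occur, then $T_\infty\ge g(y_1,\dots,y_k)$. A second application of Harris's inequality gives

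$$\prod_iP_{\theta-\delta}\langle W_i\rangle\le(e^{-\Lambda}/16)^k .$$

Some factor is therefore at most $e^{-\Lambda}/16$. For every $i$ we have $P_\theta\langle W_i\rangle\ge P\langle W_i\rangle\ge P(X^i_\ell\ge y_i)\ge1/2$. □

### The lower bound

**Proof of Theorem 1(2).** Fix $k$ and put $C=4k^3/\omega$. The constants $c,c',c''>0$ below depend only on $k$. We shall choose $\eta>0$ small in terms of $k$, and then take $\varepsilon$ small in terms of $k$ and $\eta$. None of these choices depends on the scheme.

Suppose that a $k$-score scheme $T$ has $\mathit{Error}\le\eta^2v/4$ on every model in $\mathcal H_\varepsilon$ with at most two states. Since $\varepsilon=o(v)$, Eq. (1) gives

$$\mathit{Loss}\le\eta^2v \tag{10}$$

on all these models. We derive a contradiction.

*Step 1: $k+1$ levels of accuracy.* With $\alpha_j$ as in (2), define accuracies $\delta_j$ and strengths $\Lambda_j$ by the table below. For $j<k$, put $\gamma_j=\varepsilon\delta_j^2/(\eta v)$; the last column follows from (3).

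| Level | $\delta_j$ | $\Lambda_j$ | $\gamma_j$ |
|---|---|---|---|
| $j=0$ | $(2C)^{-2}$ | $1$ | $\delta_0^2\alpha_1/\eta$ |
| $0<j<k$ | $\sqrt{\alpha_jL}$ | $L/(2k(k+1))$ | $\alpha_{j+1}/(\eta L)$ |
| $j=k$ | $\sqrt{\alpha_k}$ | $1$ | not used |

We have $\delta_0\le\omega$. As $\varepsilon\to0$, the quantities $\delta_{j+1}/\delta_j$, $\gamma_j$ and $\varepsilon/\gamma_j$ tend to zero for each $j<k$. In particular, the models $\lambda(\theta,\gamma_j)$ are defined. Also,

$$\Lambda_j/\delta_j^2\ge\frac1{2k(k+1)\,\alpha_j}\qquad(1\le j\le k). \tag{11}$$

Let $\theta\in I=[1/2+\omega,\,1/2+2\omega]$. By (10) and Markov's inequality,

$$P_{\theta-\delta_j}(T_\infty>\theta-\delta_j/2)\le4\eta^2v/\delta_j^2\le(e^{-\Lambda_j}/16)^k .$$

The last inequality holds for $j=0$ because $v\to0$, and for $j=k$ because $\delta_k^2=v$ and $\eta$ is small. For $0<j<k$ it holds because $v/\delta_j^2\le\varepsilon^{1/(k+1)-o(1)}$, while $e^{-k\Lambda_j}=\varepsilon^{1/(2k+2)}$.

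For $j<k$, Eqs. (8) and (10) give, in the model $\lambda(\theta,\gamma_j)$,

$$P(T_\infty\le\theta-\delta_j/2\mid\nu_0={\rm on})\le\frac{4\eta^2v}{\pi_{\rm on}\delta_j^2}\le12\eta<2^{-k}.$$

For $j=k$ we use instead $P_\theta(T_\infty\le\theta-\delta_k/2)\le4\eta^2<2^{-k}$.

Lemma 7 thus assigns to each $\theta\in I$ and each level $j$ a score and an up-set $W(\theta,j)$. For that score, $W(\theta,j)$ separates $\theta-\delta_j$ from $\theta$ with strength $\Lambda_j$. For $j<k$ we also have

$$P\big(\langle W(\theta,j)\rangle\mid\nu_0={\rm on}\big)\ge1/2\qquad\text{in }\lambda(\theta,\gamma_j). \tag{12}$$

*Step 2: one score serves two levels.* There are $k+1$ levels and only $k$ scores. So for each $\theta$, some score $i$ is assigned to two levels $j<j'$. There are at most $k^3$ such triples $(i,j,j')$. One of them therefore occurs on a set $F\subseteq I$ of outer Lebesgue measure at least $\omega/k^3$. Fix this triple. From now on all notation refers to score $i$, and we write $\delta=\delta_{j'}$.

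Let $x_1<\dots<x_M$ be a maximal subset of $F$ with gaps at least $\delta$. Its $\delta$-neighbourhood covers $F$, so $2/M\le C\delta$. Choose $n$ to maximise $2n/M-x_n$. Comparison with the index $M$ gives $n\ge M/2\ge1/(C\delta)$. Put $\theta=x_n$ and $q_t=x_{n-t}$. The gap condition and comparison with the index $n-t$ give

$$t\delta\le\theta-q_t\le Ct\delta\qquad(0\le t<n). \tag{13}$$

Thus the score is accurate at the fine level $j'$ at a positive proportion of the points below $\theta$, on every scale of distance from $\theta$.

*Step 3: these points form a high barrier.* Write $W_t=W(q_t,j')$. Since the gaps between the $q_t$ are at least $\delta$, monotonicity of $G_p$ in $p$ gives

$$G_{q_t}(W_{t-1})\le1/16,\qquad G_{q_t-\delta}(W_{t+1})\ge1/2$$

whenever the indices are in range. In particular, the sets $W_t$ increase with $t$.

For $0<t<n-1$, apply Proposition 2 with $p=q_t-\delta$ and $q=q_t$. By (13), $\theta-p\le2Ct\delta$. Using (11), we obtain a $\theta$-barrier between $W_{t-1}$ and $W_{t+1}$ whose height exceeds $2$ and is at least

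$$\frac{\Lambda_{j'}}{7680\,\kappa^2Ct\delta^2}\ge\frac{c}{t\,\alpha_{j'}}\ge\frac{c}{t\,\alpha_{j+1}} .$$

Let $t_0=\lceil\delta_j/\delta\rceil\le2\delta_j/\delta$. Then $t_0\to\infty$ as $\varepsilon\to0$. Since $\delta_j\le(2C)^{-2}$, we also have

$$n/t_0\ge1/(2C\delta_j)\ge\delta_j^{-1/2}.$$

By (13), $q_{t_0}\le\theta-\delta_j$. Hence $G_{q_{t_0}}(W(\theta,j))\le1/16$, which implies $W(\theta,j)\subset W_{t_0}$.

Now apply Lemma 4 to the barriers with even $t$ in the range $t_0<t<n-1$. This gives a $\theta$-barrier between $W(\theta,j)$ and $W_{n-1}$ of height

$$R\ \ge\ \frac{c}{2\alpha_{j+1}}\sum_{\substack{t_0<t<n-1\\ t\text{ even}}}\frac1t\ \ge\ \frac{c'\ln(1/\delta_j)}{\alpha_{j+1}} . \tag{14}$$

*Step 4: the score is too slow for level $j$.* If $j=0$, then $\delta_0$ depends only on $k$, and $\gamma_0=\delta_0^2\alpha_1/\eta$. If $j>0$, then $\ln(1/\delta_j)=\big(\frac{j}{2k+2}+o(1)\big)L$, and $\gamma_j=\alpha_{j+1}/(\eta L)$. In both cases (14) gives $\gamma_jR\ge c''/\eta$.

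Since $q_{n-1}-\delta\ge1/2$, we have $G_{1/2}(W_{n-1})\le1/16$. Lemma 6 and (12) now give

$$\frac12\le\frac{\eta}{c''}+\frac{4\varepsilon}{\gamma_j}.$$

This is false when $\eta<c''/4$ and $\varepsilon$ is small. The theorem follows with $c_k=\eta^2/4$. □

## 8. Conclusion

The analysis in [4] describes the error of one decay factor against a given HMM. Theorem 1 shows how far that design can be improved in the worst case while keeping its basic form: a few numbers per principal, each updated separately by a fixed monotone rule, and combined monotonically. Within this class, the number of scores determines the order of the best achievable error. For fixed $k$ and small $\varepsilon$, a nested median of $k+1$ decay factors beats every $k$-score scheme by a power of $\varepsilon$. No fixed number of scores achieves error $\varepsilon^{1-o(1)}$, whereas logarithmically many achieve $O(\varepsilon\log^3(1/\varepsilon))$.

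The proof also explains the logarithmic factor. Each of the $k-1$ intermediate levels pays one factor of $L$ to make false alarms rare, through the strength $\Lambda_j$. It pays a second to recover from a large jump, through the harmonic sum in (14). Nonlinear monotone updates avoid neither cost.

The lower bound is a minimax statement, so the hard principal may depend on the scheme, and we have not optimised its constants. It does not cover randomised or time-dependent updates, or scores that read one another during an update. Determining the optimal error in those models, and when $k$ grows with $1/\varepsilon$, is left for future work.
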